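# A Recurrence Criterion for the Convergence of Matrix-Gain Stochastic Approximation with Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gu and Kong proved that their algorithm for incomplete data converges if the estimate and the gain matrix are bounded and jointly return infinitely often to a compact part of a domain of attraction. We give a necessary and sufficient condition for the same algorithm, under local drift and Poisson equation conditions and for monotone, suitably summable gains $\gamma_k$. The results hold in a *basin*: an upper level region of the likelihood, or a ball around a regular root of a general estimating equation, on which the mean information is positive. Suppose that the simulated information is nonnegative with positive conditional mean, and that $\gamma_k\exp(\gamma_1+\cdots+\gamma_k)$ is bounded, as it is for $\gamma_k=1/k$. Then the algorithm converges to the roots in a basin exactly when it returns infinitely often to a compact part of the basin with the chain in a bounded set. Boundedness of the iterates is not assumed, and nothing is assumed about the path of the gain matrix. The statement fails for every other admissible gain sequence. For likelihoods, an additional growth condition gives convergence from every starting point.

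*AMS subject classification.* Primary 62L20; secondary 65C05, 60J22.

*Keywords:* Incomplete data, Markov chain Monte Carlo, Matrix gain, Recurrence, Stochastic approximation.

## 1 Introduction.

Let $X\in E$ be complete data of which only a part is observed, and let $\pi_\theta$ be the conditional law of $X$ given that part. The parameter $\theta$ ranges over an open set $\Theta\subset R^d$. A complete-data estimating function $H$ leads to the equation

$$h(\theta)=\int H(\theta,x)\,\pi_\theta(dx)=0. \tag{1}$$

When $H$ is the complete-data score, $h$ is the gradient of the observed log-likelihood $\ell$.

Gu and Kong [1] solve (1) by a stochastic Newton method, which uses Markov chain output to update both an estimate $\theta_k$ and a matrix $\Gamma_k$. Their Theorem 1 gives convergence under two hypotheses on the unknown trajectory. The sequence $(\theta_k,\Gamma_k)$ must be bounded, and it must return infinitely often to a compact subset of the domain of attraction of a differential equation in $d+d^2$ variables.

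Later work deals with such hypotheses in several ways. One may alter the algorithm by restarts or expanding projections ([2], [3], [4]). One may prove stability for a globally Lipschitz update [5], but an update containing $\Gamma^{-1}$ is not of that kind. Closest to this paper are the lock-in estimates of Benveniste, Métivier and Priouret [6] and Borkar [7], and the work of Andrieu, Tadić and Vihola [8], who deduce convergence from recurrence. Applied to $(\theta_k,\Gamma_k)$, these results require $\Gamma_k$ to return to a compact set of invertible matrices. Work on matrix gains with independent data commonly assumes eigenvalue bounds [9] or enforces them ([10], [11]).

The difficulty is that one excursion of $\theta_k$ may leave $\Gamma_k$ nearly singular in some directions and arbitrarily large in others. We prove a lock-in estimate that is uniform over such matrices. In the basins defined in Section 3, it gives a necessary and sufficient condition for convergence. If the simulated information is nonnegative with positive conditional mean, and $\gamma_k\exp(\gamma_1+\cdots+\gamma_k)$ is bounded, the condition does not involve $\Gamma_k$ at all (Theorem 1). This restriction on the gains is exact (Theorem 2). For likelihoods satisfying a growth condition, no hypothesis on the trajectory remains (Theorem 3).

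## 2 The Algorithm.

Let $\Pi_\theta$ be a Markov kernel with invariant law $\pi_\theta$. Let $I(\theta,x)$ be a $d\times d$ matrix with mean $G(\theta)=\int I(\theta,x)\pi_\theta(dx)$. All functions and kernels are jointly measurable, and we write $H_\theta=H(\theta,\cdot)$ and $I_\theta=I(\theta,\cdot)$. For an integer $m\ge1$ and gains $\gamma_k$, the algorithm of [1] is as follows.

*Step 0.* Fix $\theta_0$, $\Gamma_0$ and $X_0$.

*Step 1.* At iteration $k$, start from $X_{k,0}=X_{k-1}$ and make $m$ transitions with $\Pi_{\theta_{k-1}}$, obtaining $X_{k,1},\dots,X_{k,m}$. Put $X_k=X_{k,m}$.

*Step 2.* Let $\bar H_k$ and $\bar I_k$ be the averages of $H_{\theta_{k-1}}$ and $I_{\theta_{k-1}}$ over these $m$ points, and put

$$\Gamma_k=(1-\gamma_k)\Gamma_{k-1}+\gamma_k\bar I_k,\qquad \theta_k=\theta_{k-1}+\gamma_k\Gamma_k^{-1}\bar H_k. \tag{2}$$

So that every path is defined, we put $\theta_k=\theta_{k-1}$ if $\Gamma_k$ is singular or the new value lies outside $\Theta$.

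Matrices carry the operator norm, and

$$\lambda(A)=\min_{|u|=1}u^tAu .$$

The function $\lambda$ is superadditive, and $|A^{-1}|\le1/\lambda(A)$ when $\lambda(A)>0$. Symmetry is not assumed unless stated. The size of a state is measured by a function $V:E\to[1,\infty)$, for example $1+|x|^q$.

For an open set $B\subset\Theta$ we consider three events.

- $\mathcal S(B)$: the $\theta_k$ eventually stay in a compact subset of $B$, and
$$\theta_k-\theta_{k-1}\to0,\qquad h(\theta_k)\to0,\qquad \Gamma_k-G(\theta_k)\to0 .$$
- $\mathcal R(B)$: along some subsequence $n_i$, the $\theta_{n_i}$ stay in a compact subset of $B$ and $V(X_{n_i})$ is bounded.
- $\mathcal R^*(B)$: some such subsequence also satisfies $\lambda(\Gamma_{n_i})/\gamma_{n_i+1}\to\infty$.

Our conditions will make $h$ and $G$ continuous. On $\mathcal S(B)$, the limit points of $\theta_k$ then form a compact connected set of roots. If the roots in $B$ are isolated, it follows that $\theta_k\to\hat\theta$ and $\Gamma_k\to G(\hat\theta)$ for a root $\hat\theta$, which is the conclusion of [1].

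## 3 Basins and the Choice of $I(\theta,x)$.

A *basin* is a nonempty open set $B\subset\Theta$ of one of the following two types.

**Type I.** On $B$ we have $\lambda(G)>0$ and $h=\nabla\ell$. For every $\theta\in B$ there is $c_0<\ell(\theta)$ such that $\{\theta'\in B:\ell(\theta')\ge c_0\}$ is compact.

**Type II.** On a closed ball in $\Theta$ with center $\hat\theta$ and radius $R$,

$$\lambda(G(\theta))\ge c,\qquad |G(\theta)|\le M,\qquad |h(\theta)+G(\theta)(\theta-\hat\theta)|\le\kappa|\theta-\hat\theta|, \tag{3}$$

where $0\le\kappa<c$. The set $B$ is the concentric open ball of radius $R(c-\kappa)/(c+M)$.

Type I requires neither concavity nor any relation between $G$ and the Hessian of $\ell$. If $\lambda(G)>0$ on $R^d$ and $\ell(\theta)\to-\infty$ as $|\theta|\to\infty$, the whole space is a basin.

Type II covers estimating equations that are not gradients. Gu and Kong recommend a function $I$, based on Louis' identity, for which $G(\hat\theta)=-(\partial h/\partial\theta)(\hat\theta)$. Suppose this matrix is invertible. Multiplying $H$, $I$ and $\Gamma_0$ on the left by its inverse leaves $\theta_k$ unchanged and makes (3) true on a small ball. After this normalization, every such root lies in a basin.

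Their choice of $I$ need not be nonnegative. In many models the complete-data information is nonnegative, and it is the choice made by Cai [12]. Our strongest results concern nonnegative choices.

## 4 Logistic Regression with Measurement Error.

Let $\sigma(t)=1/(1+e^{-t})$. Subject $i=1,\dots,N$ has a covariate $z_i\in R^d$ and a response $s_i=\pm1$, observed with probability $\sigma(s_i\theta^tz_i)$. Given its surrogate measurement, $z_i$ has a known law $\mu_i$. We call the subject *validated* if $\mu_i$ is a point mass. The log-likelihood is

$$\ell(\theta)=\sum_i\log L_i(\theta),\qquad L_i(\theta)=\int\sigma(s_i\theta^tz)\,\mu_i(dz).$$

The example in [1] has an intercept and one Gaussian covariate.

Let $x=(z_1,\dots,z_N)$ range over the product of the supports. We use the sampler of [1]: independently for each $i$, propose $z^*$ from $\mu_i$ and accept it with probability $\min\{1,\sigma(s_i\theta^tz^*)/\sigma(s_i\theta^tz_i)\}$. Take $\gamma_k=1/k$, $\Gamma_0=0$, $V(x)=1+\sum_i|z_i|^4$, and the complete-data score and information

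$$H(\theta,x)=\sum_is_i\sigma(-s_i\theta^tz_i)z_i,\qquad I(\theta,x)=\sum_i\sigma'(\theta^tz_i)z_iz_i^t .$$

**Proposition 1.** *Suppose that the $\mu_i$ have fourth moments and that $\sum_i\int zz^t\mu_i(dz)$ is positive definite.*

*(a) Let $B=\{\theta:\ell(\theta)>\limsup_{|\theta'|\to\infty}\ell(\theta')\}$. If $B$ is nonempty, then $\mathcal S(B)=\mathcal R(B)$ almost surely.*

*(b) Suppose also that the supports are bounded, and that for every $\theta\ne0$ some validated subject has $s_i\theta^tz_i<0$. Then, for every $\theta_0$, $X_0$ and $m$, almost surely $\theta_k$ converges to a stationary point $\theta_\infty$ of $\ell$ and $\Gamma_k\to G(\theta_\infty)$.*

The proposition is deduced in the Appendix from the theorems below.

## 5 Convergence Theorems.

Fix $\beta\in(0,1]$, and put $p=1+\beta$ and $U=V^{1/p}$. Write $\bar\Pi_\theta=m^{-1}\sum_{i=1}^m\Pi_\theta^i$. In (A.2)–(A.4), $Q$ is an arbitrary compact subset of $\Theta$, and constants and auxiliary functions may depend on it.

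**Condition on the gains:**

(A.1) $1\ge\gamma_1\ge\gamma_2\ge\cdots>0$, $\gamma_2<1$, $\sum\gamma_k=\infty$ and $\sum\gamma_k^p<\infty$.

**Conditions on the kernels and on $H$ and $I$:**

(A.2) **Drift.** There are $\varepsilon>0$, $\rho<1$, $C$ and functions $V_\theta$ with $V\le V_\theta\le CV$ such that

$$\Pi_\theta V_\theta\le\rho V_{\theta'}+C\qquad(\theta,\theta'\in Q,\ |\theta-\theta'|\le\varepsilon).$$

(A.3) **Poisson equation.** For $(F,f)=(H,h)$ and $(F,f)=(I,G)$ there are functions $u_\theta$ such that, for $\theta,\theta'\in Q$,

$$\Pi_\theta(F_\theta+u_\theta)=f(\theta)+u_\theta,\qquad |F_\theta|+|u_\theta|\le CU,$$
$$|u_\theta-u_{\theta'}|\le C|\theta-\theta'|^\beta U,\qquad |f(\theta)-f(\theta')|\le C|\theta-\theta'|^\beta .$$

The usual drift condition is (A.2) with $V_\theta=V$. To compare with [1], let $\|\cdot\|_q$ be the operator norm on functions dominated by $1+|x|^q$. Conditions (C.3)–(C.5) of [1] say that $\|\Pi_\theta^j\|_q$ is bounded in $j$ locally uniformly in $\theta$, that $\|\Pi_\theta^j-\pi_\theta\|_q\to0$, and that $\Pi_\theta$ and $\pi_\theta$ are locally Lipschitz in this norm. (We read (C.5) with the absolute value inside the integral, as in Lemma 2 of [1].) Their (C.7) includes polynomial bounds in $x$ on $H$, $I$ and their Hölder quotients of order $\lambda'$ in $\theta$.

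The following lemma is of a standard kind ([2], [6]). In it, $\|\cdot\|$ denotes total variation.

**Lemma 1.** *(a) Assume (A.2), and let $0<\alpha\le1$ and $0<a<1$. Suppose that on each $Q$, for some $\rho<1$ and for $F=H,I$,*

$$\|\Pi_\theta^j(x,\cdot)-\pi_\theta\|\le C\rho^jV(x),\qquad |F_\theta|\le CV^a,$$
$$\|\Pi_\theta(x,\cdot)-\Pi_{\theta'}(x,\cdot)\|+|F_\theta(x)-F_{\theta'}(x)|\le C|\theta-\theta'|^\alpha V^a(x).$$

*Then (A.3) holds whenever $\beta<\alpha(1-a)$ and $a(1+\beta/\alpha)(1+\beta)<1$.*

*(b) If (C.3)–(C.5) and (C.7) of [1] hold for all large $q$, then for each $\beta<\min(\lambda',1)$, conditions (A.2) and (A.3) hold with $V=1+|x|^q$ and $q$ large.*

Two further conditions remove $\Gamma_k$ from the criterion.

(A.4) **Nonnegative information.** $\lambda(\Gamma_0)\ge0$, and $\lambda(I(\theta,x))\ge0$ for all $\theta,x$. For every $v$, $\lambda(\bar\Pi_\theta I_\theta(x))$ is bounded away from zero on $Q\times\{V\le v\}$.

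(A.5) **Bounded weights.** $\sup_k\gamma_k\exp(\gamma_1+\cdots+\gamma_k)<\infty$.

Condition (A.5) holds for $\gamma_k=c/(k+k_0)$ exactly when $c\le1$. With $t_k=\gamma_1+\cdots+\gamma_k$, it gives $\gamma_k^{1+r}\le C\int_{t_{k-1}}^{t_k}e^{-rt}dt$. Hence

$$\sum_k\gamma_k^{1+r}<\infty\quad\text{for every }r>0, \tag{4}$$

so under (A.5) any $\beta>0$ will do.

**Theorem 1.** *Assume (A.1)–(A.3), and let $B$ be a basin.*

*(a) $\mathcal S(B)=\mathcal R^*(B)$ almost surely.*

*(b) If (A.4) and (A.5) also hold, then $\mathcal S(B)=\mathcal R(B)$ almost surely.*

*(c) If (A.5) holds, $B$ is of Type I and $\ell$ is real analytic on $B$, then $\theta_k$ converges to a single root almost surely on $\mathcal S(B)$.*

Part (a) applies to the function $I$ recommended in [1]. It places no upper bound on $\Gamma_k$, and it allows $\lambda(\Gamma_k)$ to tend to zero along the returns.

Part (b) becomes a dichotomy if $\Theta=R^d$ is a basin of Type I, or if (3) holds on all of $R^d$. Almost surely, either $|\theta_k|+V(X_k)\to\infty$ or $\mathcal S(R^d)$ occurs. The next theorem shows that (A.5) describes exactly the gains for which this is always true.

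**Theorem 2.** *Let the gains satisfy (A.1) but not (A.5). Then there is a noiseless problem on $\Theta=R$, with smooth $h$ and $G$, satisfying (A.2)–(A.4) and having the following properties. The whole line is a basin of Type I, the only root is $0$, and $G(0)=-h'(0)>0$. For a suitable $\theta_0$, the sequence $\theta_k$ visits $[3/4,5/4]$ infinitely often and is unbounded.*

Recurrence itself follows from a condition on the model.

(A.6) **Growth.** There are $\rho<1$, $C$ and continuous functions $\psi\ge1$ and $\chi$ on $R^d$, with $\chi(\theta)/\psi(\theta)\to\infty$ as $|\theta|\to\infty$, such that for all $\theta$

$$\Pi_\theta V\le\rho V+\psi(\theta),\qquad |H_\theta|^2\le C\{V+\psi(\theta)\},\qquad \bar\Pi_\theta(2\theta^tH_\theta+\theta^tI_\theta\theta)\le CV-\chi(\theta).$$

**Theorem 3.** *Assume (A.1)–(A.6), with $\Theta=R^d$ and $h=\nabla\ell$. Suppose that $I$ and $\Gamma_0$ are symmetric and that $\Gamma_1$ is almost surely positive definite. Then $\mathcal S(R^d)$ has probability one. If the roots are isolated or $\ell$ is real analytic, then almost surely $\theta_k$ converges to a root $\theta_\infty$ and $\Gamma_k\to G(\theta_\infty)$.*

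The proofs are in the Appendix.

## 6 Concluding Remarks.

The reason for Theorem 1(b) is easiest to see when $\gamma_k=1/k$. The step matrix is then $(\bar I_1+\cdots+\bar I_k)^{-1}$. Every return adds to this sum and nothing is subtracted, so the steps eventually become small, however rare the returns are. When (A.5) fails, a long excursion can make the accumulated information negligible.

Nonnegativity cannot simply be omitted. Take a noiseless scalar problem with $\gamma_k=1/(k+1)$ and $\theta_0=\Gamma_0=1$. Let $h$ be smooth and odd, with $\theta h(\theta)<0$ for $\theta\ne0$, $h(1)=-22$ and $h(-10)=11$. Let $G$ be smooth and positive on $(-5,5)$, with $G(1)=1$ and $G(-10)=-1$. Then $(-5,5)$ is a basin, but $\theta_k$ alternates between $1$ and $-10$.

Our setting is narrower than that of [1] in two respects. The root must lie in a basin. Also, (A.1) asks for monotone gains with $\sum\gamma_k^{1+\beta}<\infty$, in place of $\sum\gamma_k^2<\infty$. In the setting of Lemma 1(b) with $\lambda'=1$, this still admits every $\gamma_k=k^{-r}$ with $1/2<r\le1$. Within these limits, the condition of Theorem 1 is necessary as well as sufficient, so no weaker hypothesis on the trajectory is possible.

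## Appendix: Proofs.

Let $\mathcal F_k$ be the history through iteration $k$, and write $E_n=E(\cdot\mid\mathcal F_n)$. Put

$$U_k=\max_{0\le i\le m}U(X_{k,i}),\qquad \xi_k^H=\bar H_k-h(\theta_{k-1}),\qquad \xi_k^I=\bar I_k-G(\theta_{k-1}).$$

For $k\ge1$ let $W_k=\prod_{j=2}^k(1-\gamma_j)^{-1}$, $w_k=\gamma_kW_k$ and $A_k=W_k\Gamma_k$, and let $A_0=(1-\gamma_1)\Gamma_0$. Then (2) reads

$$A_k=A_{k-1}+w_k\bar I_k,\qquad \theta_k=\theta_{k-1}+w_kA_k^{-1}\bar H_k. \tag{5}$$

We have $w_k=W_k-W_{k-1}$ for $k\ge2$, and $\log W_k=t_k+O(1)\to\infty$. Thus (A.5) is equivalent to $\sup w_k<\infty$. Since the gains are monotone,

$$w_{k+1}\le w_k/(1-\gamma_{k+1}). \tag{6}$$

### A noise estimate

The next lemma uses the Poisson equation decomposition of [6], with random coefficients.

**Lemma 2.** *Assume (A.2) and (A.3). Condition on $\mathcal F_n$, with $\theta_n\in Q$ and $V(X_n)\le v$. Let $\tau>n$ be a stopping time such that $\theta_k\in Q$ and $|\theta_k-\theta_{k-1}|\le\varepsilon$ for $n<k<\tau$.*

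*(i) $E_n[U_k^p;\,k\le\tau]\le Cv$ for all $k>n$.*

*(ii) Let $\delta_k$, $k>n$, be positive nonincreasing constants with $\Delta=\sum\delta_k^p<\infty$. Let $b_k$ be adapted linear maps with $|b_k|\le L$ for $n\le k<\tau$. Suppose that*

$$|\theta_k-\theta_{k-1}|\le L\delta_kU_k,\qquad |b_k-b_{k-1}|\le L(\delta_kU_k)^\beta\qquad(n<k<\tau).$$

*Then, for $\xi=\xi^H$ or $\xi^I$, the sums $S_N=\sum_{k=n+1}^{N\wedge\tau}\delta_kb_{k-1}\xi_k$ converge almost surely, and*

$$E_n\sup_N|S_N|\le Cv(\Delta^{1/p}+\Delta).$$

*For a given model and $m$, the constants depend only on $Q$ and $L$.*

*Proof.* (i) By (A.2), $\Pi_\theta^iV_\theta\le\rho V_{\theta'}+C$ for all $i\ge1$, if $\theta,\theta'\in Q$ are within $\varepsilon$ of each other. So $y_k=E_n[V_{\theta_{k-1}}(X_k);k\le\tau]$ satisfies $y_{n+1}\le Cv$ and $y_k\le\rho y_{k-1}+C$. Hence $y_k\le Cv$. The same inequality bounds $E_n[V(X_{k,i});k\le\tau]$ for each $i$.

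(ii) On $\{k\le\tau\}\in\mathcal F_{k-1}$, define $D_k$ by

$$\xi_k=D_k+m^{-1}\{u_{\theta_{k-1}}(X_{k-1})-u_{\theta_{k-1}}(X_k)\}.$$

By (A.3), $D_k$ has conditional mean zero and $|D_k|\le CU_k$. Since $1<p\le2$, Burkholder's inequality [13] and (i) bound the $p$th moment of the supremum of the martingale part of $S_N$ by $Cv\Delta$. In particular, that part converges.

For $n<N\le\tau$, the remaining part is $m^{-1}$ times

$$\delta_{n+1}b_nu_{\theta_n}(X_n)-\delta_Nb_{N-1}u_{\theta_{N-1}}(X_N)+\sum_{k=n+1}^{N-1}\{\delta_{k+1}b_ku_{\theta_k}(X_k)-\delta_kb_{k-1}u_{\theta_{k-1}}(X_k)\}.$$

Let $Z=\sum_{n<k\le\tau}(\delta_kU_k)^p$, so that $E_nZ\le Cv\Delta$. The two boundary terms are at most $CZ^{1/p}$, and the second tends to zero on $\{\tau=\infty\}$. The $k$th summand is at most $C\{(\delta_k-\delta_{k+1})U_k+(\delta_kU_k)^p\}$. These bounds have expected sum at most $Cv(\delta_{n+1}+\Delta)$, and $\delta_{n+1}\le\Delta^{1/p}$. ∎

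### Lock-in, uniformly in the matrix

**Lemma 3.** *Assume (A.1)–(A.3). Let $K$ be a compact subset of a basin $B$, and let $v\ge1$. There are constants $s_0$ and $n_0$ such that, for $n\ge n_0$,*

$$P(\mathcal S(B)\mid\mathcal F_n)\ge\tfrac12\quad\text{on}\quad\{\theta_n\in K,\ V(X_n)\le v,\ \lambda(\Gamma_n)\ge s_0\gamma_{n+1}\}.$$

*Under the assumptions of Theorem 1(c), the same holds for $\mathcal S(B)\cap\{\theta_k\text{ converges}\}$.*

*Proof.* For Type I, choose $c_0<\min_K\ell$ such that $Q=\{\theta\in B:\ell(\theta)\ge c_0\}$ is compact, and let $c=\min_Q\lambda(G)$. For Type II, let $Q$ be the closed ball in (3), and write $e_k=\theta_k-\hat\theta$. We take $s_0=cs$, with $s$ to be chosen, and $n$ so large that $s\gamma_{n+1}\le1$. Condition on $\mathcal F_n$ in the stated event. In Steps 1–3, the constants $C$ do not depend on $s$, $n$ or $\Gamma_n$.

*Step 1: rescaled gains.* Put

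$$a_n=s\gamma_{n+1}W_n,\qquad a_k=a_{k-1}+w_k,\qquad \delta_k=w_k/a_k\quad(k>n).$$

Then $\lambda(A_n)\ge ca_n$. The ratio $a_k/W_k=1-(1-s\gamma_{n+1})W_n/W_k$ is nondecreasing and tends to $1$. Therefore $\delta_k$ is nonincreasing, $\gamma_k\le\delta_k<1$, and $\delta_k/\gamma_k\to1$.

We have $a_k\ge W_k-W_n$ and, by monotonicity of the gains, $a_k\ge(s+k-n)\gamma_kW_n$. Writing $w_k=\gamma_k(W_k-W_n)+\gamma_kW_n$ gives

$$\delta_k\le\gamma_k+\frac1{s+k-n}.$$

So $\Delta=\sum_{k>n}\delta_k^p$ is as small as we wish when $s$, and then $n$, are large.

*Step 2: confinement.* Let $P_k=a_kA_k^{-1}$, with $P_k=0$ if $A_k$ is singular. Put

$$\zeta_k=h(\theta_{k-1})^tP_{k-1}\xi_k^H\quad\text{(Type I)},\qquad \zeta_k=\xi_k^H+\xi_k^Ie_{k-1}\quad\text{(Type II)}.$$

For $0<\eta<\min(1,c/4)$, let $\tau$ be the first $k>n$ at which one of the following fails:

$$\sum_{j=n+1}^k(\delta_jU_j)^p\le\eta^p,\qquad \Big|\sum_{j=n+1}^k\delta_j\xi_j^I\Big|\le\eta,\qquad \Big|\sum_{j=n+1}^k\delta_j\zeta_j\Big|\le\eta. \tag{7}$$

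We claim that if $\eta$ is small enough, independently of $s$, $n$ and $\Gamma_n$, then for $n<k<\tau$ the update (5) is carried out, $\theta_k\in Q$, and

$$\lambda(A_k)\ge(c-2\eta)a_k. \tag{8}$$

Suppose the claim holds before time $k<\tau$. Since $a_j$ increases, summation by parts gives, for any sequence $z_j$,

$$\Big|\sum_{j=n+1}^kw_jz_j\Big|\le2a_k\max_{n<l\le k}\Big|\sum_{j=n+1}^l\delta_jz_j\Big|. \tag{9}$$

Apply this to the noise in $A_k=A_n+\sum_{j=n+1}^k w_j\{G(\theta_{j-1})+\xi_j^I\}$. We obtain (8), and hence $|P_k|\le2/c$.

For the moment, let $\theta_k$ denote the value proposed by (5). Then

$$|\theta_k-\theta_{k-1}|=\delta_k|P_k\bar H_k|\le C\delta_kU_k\le C\eta. \tag{10}$$

From $A_kP_{k-1}=a_{k-1}\mathrm{Id}+w_k\bar I_kP_{k-1}$ we get

$$P_k-P_{k-1}=\delta_kP_k(\mathrm{Id}-\bar I_kP_{k-1}),\qquad\text{so}\qquad |P_k-P_{k-1}|\le C\delta_kU_k. \tag{11}$$

Note that (11) uses no upper bound on $A_k$. Since $\delta_kU_k\le1$ and $p\le2$, it follows that

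$$\theta_k-\theta_{k-1}=\delta_kP_{k-1}\{h(\theta_{k-1})+\xi_k^H\}+O((\delta_kU_k)^p). \tag{12}$$

For Type I and small $\eta$, (10) puts the segment from $\theta_{k-1}$ to $\theta_k$ in a fixed compact neighborhood of $Q$ inside $B$. There $h$ is $\beta$-Hölder, so

$$\ell(\theta_k)-\ell(\theta_{k-1})=\delta_kq_{k-1}+\delta_k\zeta_k+O((\delta_kU_k)^p),\qquad q_j=h(\theta_j)^tP_jh(\theta_j). \tag{13}$$

With $z=P_jh(\theta_j)$ we have $q_j=z^tP_j^{-1}z\ge c|z|^2/2\ge0$. Summing (13) and using (7),

$$\ell(\theta_k)\ge\min_K\ell-\eta-C\eta^p\ge c_0$$

for small $\eta$. Hence $\theta_k\in Q$.

For Type II, put $\varphi(\theta)=h(\theta)+G(\theta)(\theta-\hat\theta)$. By (5), $A_ke_k=A_{k-1}e_{k-1}+w_k(\bar H_k+\bar I_ke_{k-1})$. Therefore

$$A_ke_k=A_ne_n+\sum_{j=n+1}^kw_j\{\varphi(\theta_{j-1})+\zeta_j\}. \tag{14}$$

Also $A_k^{-1}A_n=\mathrm{Id}-A_k^{-1}\sum_{j=n+1}^kw_j\bar I_j$, which by (8) and (9) has norm at most $1+(M+2\eta)/(c-2\eta)$. Thus

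$$|e_k|\le\frac{(c+M)|e_n|+\kappa R+2\eta}{c-2\eta}.$$

Since $(c+M)\max_K|\theta-\hat\theta|<(c-\kappa)R$, this is at most $R$ for small $\eta$.

In both cases the proposed value lies in $Q\subset\Theta$ and is accepted. This proves the claim. We also take $\eta$ so small that the bound in (10) is at most $\varepsilon$ and, for Type II, that $\kappa<c-2\eta$.

*Step 3: probability of confinement.* By (10), (11) and the Hölder continuity of $h$, Lemma 2 applies with $b_k$ equal to the identity, to $P_k$, to $h(\theta_k)^tP_k$, or (for Type II) to the map $A\mapsto Ae_k$. Markov's inequality gives

$$P(\tau<\infty\mid\mathcal F_n)\le Cv\{\Delta\eta^{-p}+(\Delta^{1/p}+\Delta)\eta^{-1}\}.$$

By Step 1, we can choose $s$ and $n_0$ so that this is at most $1/2$.

*Step 4: convergence.* We work on $\{\tau=\infty\}$, where constants may now be random. By (7) and (10), $\theta_k-\theta_{k-1}\to0$. By Lemma 2, $\sum\delta_k\xi_k^I$ and $\sum\delta_k\zeta_k$ converge. Kronecker's lemma shows that $\sum_{j=n+1}^kw_j\xi_j^I$ and $\sum_{j=n+1}^kw_j\zeta_j$ are $o(a_k)$. In particular,

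$$\Gamma_k=W_k^{-1}\sum_{j=n+1}^kw_jG(\theta_{j-1})+o(1). \tag{15}$$

For Type II, (14) gives $\limsup|e_k|\le\kappa(c-2\eta)^{-1}\limsup|e_k|$. Hence $e_k\to0$, and (15) gives $\Gamma_k\to G(\hat\theta)$.

For Type I, (15) shows that $P_k^{-1}=(W_k/a_k)\Gamma_k$ is bounded. So $q_k\ge c'|h(\theta_k)|^2$ for some $c'>0$. As $\ell$ is bounded on $Q$, (13) shows that $\ell(\theta_k)$ has a limit $\ell_*$ and that

$$c'\sum_k\delta_k|h(\theta_{k-1})|^2\le\sum_k\delta_kq_{k-1}<\infty. \tag{16}$$

By (12) and Lemma 2,

$$\theta_k-\sum_{j=n+1}^k\delta_jP_{j-1}h(\theta_{j-1})\quad\text{converges}. \tag{17}$$

By (16), (17) and the Cauchy–Schwarz inequality, for each $T$,

$$\sup\{|\theta_l-\theta_k|:\ l\ge k,\ t_l-t_k\le T\}\to0\qquad(k\to\infty). \tag{18}$$

If $h(\theta_k)$ did not tend to zero, (18) would keep $|h|$ bounded below on arbitrarily late blocks of indices with $\sum\gamma_j\ge1/2$. This contradicts (16), so $h(\theta_k)\to0$.

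Finally, $W_j/W_k\le e^{-(t_k-t_j)}$ for $j\le k$. The terms in (15) with $t_k-t_{j-1}>T$ therefore have total weight at most $e^{1-T}$. By (18), $\limsup|\Gamma_k-G(\theta_k)|\le Ce^{-T}$ for every $T$. Thus $\mathcal S(B)$ occurs.

*Step 5: analytic $\ell$.* This is the Łojasiewicz argument, which Tadić [14] used for stochastic gradient search. Choose $r>0$ with $(1-r)p>1$. By (4), Lemma 2 also applies with $\delta_k^{1-r}$ in place of $\delta_k$. So $\sum\delta_k^{1-r}\zeta_k$ and $\sum(\delta_k^{1-r}U_k)^p$ converge. Summation by parts and (13) give

$$\Lambda_k:=\sum_{j\ge k}\delta_jq_{j-1}=\ell_*-\ell(\theta_{k-1})+O(\delta_k^r).$$

Łojasiewicz's gradient inequality [15], together with compactness, provides $\mu\in(0,1)$ such that $|\ell(\theta)-\ell_*|^\mu\le C|\nabla\ell(\theta)|$ for all $\theta\in Q$ with $\ell(\theta)$ near $\ell_*$. Hence $\Lambda_k^\mu\le C(|h(\theta_{k-1})|+\delta_k^{r\mu})$ for large $k$. If $|h(\theta_{k-1})|>\delta_k^{r\mu}$, then

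$$\delta_k|h(\theta_{k-1})|\le C(\Lambda_k-\Lambda_{k+1})\Lambda_k^{-\mu}\le C(\Lambda_k^{1-\mu}-\Lambda_{k+1}^{1-\mu}).$$

Otherwise the left side is at most $\delta_k^{1+r\mu}$. Both bounds are summable, so $\theta_k$ converges by (17). ∎

### Proof of Theorem 1

It suffices to consider integer $v$ and a countable family of compact sets whose interiors increase to $B$.

(a) and (c). On $\mathcal R^*(B)$, Lemma 3 gives $P(\mathcal S(B)\mid\mathcal F_n)\ge1/2$ infinitely often. By Lévy's zero–one law, $\mathcal R^*(B)\subset\mathcal S(B)$ almost surely. Under the assumptions of (c), the same argument shows that $\theta_k$ converges on $\mathcal R^*(B)$.

Conversely, fix $n$ and a compact $Q\subset B$. Let $\tau$ be the first $k>n$ with $\theta_k\notin Q$ or $|\theta_k-\theta_{k-1}|>\varepsilon$. By Lemma 2(i) and Fatou's lemma, $\liminf V(X_k)<\infty$ on $\{\theta_n\in Q,\ \tau=\infty\}$. Countably many such events cover $\mathcal S(B)$. On $\mathcal S(B)$ we also have $\liminf\lambda(\Gamma_k)>0$, while $\gamma_k\to0$. So $\mathcal S(B)\subset\mathcal R^*(B)$ almost surely.

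(b) Let $T_1<T_2<\cdots$ be the times $n\ge1$ at which $\theta_n\in K$ and $V(X_n)\le v$. Put $Y_i=\bar I_{T_i+1}$, with $Y_i=0$ if $T_i=\infty$. On $\{T_i<\infty\}$, conditions (A.2)–(A.4) give

$$\lambda(E[Y_i\mid\mathcal F_{T_i}])\ge c_1>0,\qquad E[|Y_i|^p\mid\mathcal F_{T_i}]\le C.$$

Martingale differences with bounded $p$th moments obey the strong law [13]. Hence $\lambda(Y_1+\cdots+Y_N)\to\infty$ on the event that all $T_i$ are finite. We work on that event.

By (A.4) and (5), $\lambda(A_k)$ is nondecreasing, and

$$\lambda(A_{T_{N+1}})\ge\Big(\min_{i\le N}w_{T_i+1}\Big)\lambda(Y_1+\cdots+Y_N). \tag{19}$$

So $\lambda(A_k)$ is eventually bounded away from zero. Moreover,

$$\lambda(\Gamma_n)/\gamma_{n+1}\ge\lambda(A_n)/w_{n+1}.$$

If $\inf_iw_{T_i+1}=0$, the right side is unbounded along $n=T_i$. If the infimum is positive, (19) gives $\lambda(A_k)\to\infty$, and the right side tends to infinity because $w_k$ is bounded. In either case $\mathcal R^*(B)$ occurs, and (a) applies. ∎

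### Proof of Theorem 2

Take $E$ to be one point, $H=h$, $I=G$ and $\Gamma_0=0$.

Since $w_k$ is unbounded, there are infinitely many record times $N$, meaning $w_N=\max_{k\le N}w_k$, and $w_N\to\infty$ along them. By (6),

$$\prod_{l=N-j+1}^N(1-\gamma_l)\le w_{N-j}/w_N\le1 .$$

So $w_{N-j}/w_N\to1$ along record times, for each fixed $j$.

Let $y_j=(-2)^j$. We construct the orbit, and prescribe $h$ and $G$ along it, in stages. We shall choose closed intervals $J_j$ centered at $y_j$, of positive radius at most $2^{-j-2}$, and set

$$G=1,\qquad h=-3(j+1)y_j\qquad\text{on }J_j .$$

Suppose that $\theta_{k-1}\ne0$ is a point where nothing has been prescribed. We may put $G(\theta_{k-1})=2^{-k}/w_k$ and choose $h(\theta_{k-1})$ so that $\theta_k$ is any desired point with $(\theta_k-\theta_{k-1})\theta_{k-1}<0$. Then $\theta_{k-1}h(\theta_{k-1})<0$. Call this a *free move*. All free moves together add at most $1$ to $A_k$.

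Start with $J_0=[3/4,5/4]$ and $\theta_0=4/3$. At the beginning of stage $i\ge1$, the intervals $J_0,\dots,J_{i-1}$ have been chosen, and the orbit is at an unprescribed point within distance $1/2$ of $y_{i-1}$.

By free moves that alternate in sign, the orbit can be kept for any length of time on distinct new points, each of modulus greater than $2^i$ and at distance greater than $1/2$ from every $y_j$. From any of these points, a free move reaches any point of $J_0$. So for a large record time $N$ and $n=N-i$, we can arrange that $\theta_n=1+t\in J_0$. The value $A_n$ is bounded independently of $N$ and does not depend on $t$.

If $j<i$ and $\theta_{n+l}\in J_l$ for $l\le j$, then

$$\theta_{n+j+1}-\theta_{n+j}=-3y_j\,\frac{(j+1)w_{n+j+1}}{A_n+w_{n+1}+\cdots+w_{n+j+1}} .$$

This increment does not depend on $t$, and it tends to $-3y_j=y_{j+1}-y_j$ as $N\to\infty$. So for large $N$ and all small $t$, the orbit passes through $J_0,\dots,J_{i-1}$ and satisfies $|\theta_{n+i}-y_i|<1/2$. Choose $t$ so that $\theta_{n+i}\ne y_i$, and choose $J_i$ so small that it excludes $\theta_{n+i}$. This completes stage $i$.

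The resulting orbit is unbounded and visits $J_0$ infinitely often. The prescribed intervals and points are disjoint, avoid a neighborhood of $0$, and have finite total length. Only finitely many of them meet any bounded set. On them, $G$ and $g(\theta)=-h(\theta)/\theta$ are positive.

Extend $G$ and $g$ to smooth positive functions on $R$ that equal $1$ near $0$ and outside a set of finite measure. Then $h(\theta)=-\theta g(\theta)$ has the single root $0$, we have $G(0)=-h'(0)=1$, and $\ell(\theta)=\int_0^\theta h\to-\infty$ as $|\theta|\to\infty$. Conditions (A.2)–(A.4) hold with $V=1$ and $u_\theta=0$. ∎

### Proof of Theorem 3

The first inequality of (A.6) gives $\Pi_\theta^jV\le\rho^jV+\psi(\theta)/(1-\rho)$. Truncating $V$, integrating against $\pi_\theta$ and letting $j\to\infty$, we get $\pi_\theta V\le\psi(\theta)/(1-\rho)$. Integrating (A.4) gives $\lambda(G(\theta))>0$. Integrating the last inequality of (A.6) then gives

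$$2\theta^th(\theta)\le C\psi(\theta)-\chi(\theta)\to-\infty .$$

Integration along rays shows that $\ell(\theta)\to-\infty$. So $R^d$ is a basin, and by Theorem 1 it remains to prove that $\mathcal R(R^d)$ has probability one.

Condition on $\mathcal F_1$. Every $A_k$, $k\ge1$, is symmetric with $\lambda(A_k)\ge\lambda(A_1)>0$, so $w_k|A_k^{-1}|$ is bounded. By (5),

$$\theta_k^tA_k\theta_k=\theta_{k-1}^tA_{k-1}\theta_{k-1}+w_k\{2\theta_{k-1}^t\bar H_k+\theta_{k-1}^t\bar I_k\theta_{k-1}+w_k\bar H_k^tA_k^{-1}\bar H_k\}.$$

This identity is familiar from online Newton and Kalman recursions ([16], [17]). By (A.6), the conditional mean of the expression in braces is at most $C_1\{V(X_{k-1})+\psi(\theta_{k-1})\}-\chi(\theta_{k-1})$.

Following the idea of [8], we combine this with the drift of the chain. Fix $\rho'\in(\rho,1)$. By (6) and (A.6), for large $k$,

$$E[w_{k+1}V(X_k)\mid\mathcal F_{k-1}]\le w_k\{\rho'V(X_{k-1})+C\psi(\theta_{k-1})\}.$$

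Put $\Phi_k=\theta_k^tA_k\theta_k+(C_1+1)(1-\rho')^{-1}w_{k+1}V(X_k)\ge0$. For large $k$,

$$E[\Phi_k\mid\mathcal F_{k-1}]\le\Phi_{k-1}-w_k\{V(X_{k-1})+\chi(\theta_{k-1})-C_2\psi(\theta_{k-1})\}.$$

Both $|\theta|$ and $V(x)$ are bounded on the set $D=\{(\theta,x):V(x)+\chi(\theta)-C_2\psi(\theta)\le1\}$. For large $n$, let $\nu$ be the first $k\ge n$ with $(\theta_k,X_k)\in D$. Optional stopping gives $E_n\sum_{k=n+1}^\nu w_k\le\Phi_n<\infty$. Since $\sum w_k=\infty$, the time $\nu$ is finite almost surely. So $D$ is visited infinitely often. ∎

### Proof of Lemma 1

(a) By (A.2), $\Pi_\theta^jV\le CV$ and $\pi_\theta V\le C$ on $Q$. By Jensen's inequality, $\Pi_\theta^jV^a\le CV^a$. Put $\omega=|\theta-\theta'|$; it suffices to treat $0<\omega\le1/2$. A telescoping sum gives

$$\|\Pi_\theta^j(x,\cdot)-\Pi_{\theta'}^j(x,\cdot)\|\le Cj\omega^\alpha V^a(x).$$

Choose $\eta$ with $\beta/\alpha<\eta<1-a$ and $a(1+\eta)\le1/p$. Let $\mu$ be a difference of two probability measures with $|\mu|(V)\le CV(x)$. By Hölder's inequality, $|\mu|(V^a)\le C\|\mu\|^tV^a(x)$ for $0<t\le1-a$. Taking $t=a\eta$ and then $t=\eta$, we obtain for $j\ge1$

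$$|\Pi_\theta^jF_\theta-f(\theta)|\le C\rho^{a\eta j}U,\qquad |\Pi_\theta^jF_\theta-\Pi_{\theta'}^jF_{\theta'}|\le Cj\omega^{\alpha\eta}U .$$

So $u_\theta=\sum_{j\ge1}\{\Pi_\theta^jF_\theta-f(\theta)\}$ solves the equation in (A.3), and $|u_\theta|\le CU$.

Take an integer $J$ of order $\log(1/\omega)$ with $\rho^{a\eta J}\le\omega$. The two bounds at $j=J$ and a fixed $x$ give $|f(\theta)-f(\theta')|\le CJ\omega^{\alpha\eta}$. Splitting the series at $J$ gives $|u_\theta-u_{\theta'}|\le CJ^2\omega^{\alpha\eta}U$. Since $\alpha\eta>\beta$, (A.3) follows.

(b) Each $\theta\in Q$ has a neighborhood on which $\|\Pi_{\theta'}^j-\pi_{\theta'}\|_q\le1/2$ for some fixed $j$. Submultiplicativity and compactness give $\|\Pi_\theta^j-\pi_\theta\|_q\le C\rho^j$ on $Q$.

Choose $l$ with $\Pi_\theta^lV\le V/2+C$ on $Q$, and let $V_\theta=\sum_{j=0}^{l-1}\Pi_\theta^jV$. Then

$$V\le V_\theta\le CV,\qquad \Pi_\theta V_\theta\le V_\theta-V/2+C,\qquad |V_\theta-V_{\theta'}|\le C|\theta-\theta'|V .$$

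These imply (A.2) for small $\varepsilon$. Using (C.5) and (C.7) with one fixed large exponent $q_0$, the hypotheses of (a) hold with $\alpha=\min(\lambda',1)$ and $a=q_0/q$. Now take $q$ large. ∎

### Proof of Proposition 1

(a) Differentiation under the integral gives $h=\nabla\ell$. A proposal $z^*$ is accepted with probability at least $\sigma(s_i\theta^tz^*)$. Hence

$$\Pi_\theta(x,\cdot)\ge e^{\ell(\theta)}\pi_\theta,\qquad \Pi_\theta V\le\{1-\min_iL_i(\theta)\}V+C .$$

The second inequality gives (A.2). The first gives geometric convergence in total variation, uniformly on compact sets of parameters. It also gives $\lambda(\bar\Pi_\theta I_\theta)\ge e^{\ell(\theta)}\lambda(G(\theta))$. Since $G$ is continuous and positive definite, (A.4) holds.

The functions $\log\sigma(t)$ and $\min(1,e^t)$ are 1-Lipschitz. So the acceptance probabilities at $\theta$ and $\theta'$ differ by at most $|\theta-\theta'|(|z_i|+|z^*|)$. The functions $H$, $I$ and their derivatives in $\theta$ are bounded by $CV^{3/4}$. Lemma 1(a), with $\alpha=1$ and $a=3/4$, gives (A.3) for small $\beta$. The set $B$ is a basin of Type I, and Theorem 1(b) applies.

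(b) Now $V$ is bounded, so the first two inequalities of (A.6) hold with constant $\psi$. With $r_i=s_i\theta^tz_i$,

$$2\theta^tH+\theta^tI\theta=\sum_i\{2r_i\sigma(-r_i)+r_i^2\sigma'(r_i)\}\le C-\sum_i\max(-r_i,0)\le C-c|\theta|$$

for some $c>0$. The last step uses the validated subjects and compactness of the unit sphere. So (A.6) holds with $\chi(\theta)=c|\theta|$.

The validated covariates span $R^d$, so $\Gamma_1=\bar I_1$ is positive definite. Finally, $\ell$ is real analytic, because $\sigma$ is holomorphic in a strip and the supports are bounded. Theorem 3 applies. ∎

## REFERENCES

1. Gu, M. G. and Kong, F. H. (1998) *Proc. Natl. Acad. Sci. USA* **95**, 7270–7274.

2. Andrieu, C., Moulines, É. and Priouret, P. (2005) *SIAM J. Control Optim.* **44**, 283–312.

3. Fort, G., Moulines, É., Schreck, A. and Vihola, M. (2016) *SIAM J. Control Optim.* **54**, 866–893.

4. Andrieu, C. and Vihola, M. (2014) *Bernoulli* **20**, 545–585.

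5. Borkar, V., Chen, S., Devraj, A., Kontoyiannis, I. and Meyn, S. (2025) *Ann. Appl. Probab.* **35**, 936–982.

6. Benveniste, A., Métivier, M. and Priouret, P. (1990) *Adaptive Algorithms and Stochastic Approximations* (Springer-Verlag, New York).

7. Borkar, V. S. (2002) *Combin. Probab. Comput.* **11**, 11–20.

8. Andrieu, C., Tadić, V. B. and Vihola, M. (2015) *Ann. Appl. Probab.* **25**, 1–45.

9. Sunehag, P., Trumpf, J., Vishwanathan, S. V. N. and Schraudolph, N. N. (2009) arXiv:0908.3529.

10. Bercu, B., Godichon, A. and Portier, B. (2020) *SIAM J. Control Optim.* **58**, 348–367.

11. Godichon-Baggioni, A., Lu, W. and Portier, B. (2024) arXiv:2401.10923.

12. Cai, L. (2010) *Psychometrika* **75**, 33–57.

13. Hall, P. and Heyde, C. C. (1980) *Martingale Limit Theory and Its Application* (Academic Press, New York).

14. Tadić, V. B. (2015) *Stochastic Process. Appl.* **125**, 1715–1755.

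15. Łojasiewicz, S. (1965) *Ensembles semi-analytiques* (IHÉS, Bures-sur-Yvette).

16. Hazan, E., Agarwal, A. and Kale, S. (2007) *Mach. Learn.* **69**, 169–192.

17. de Vilmarest, J. and Wintenberger, O. (2020) arXiv:2002.03636.
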